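# Does an Independent Advertising Firm Target Less? Separating Advertising from a Marketplace When Signals Can Be Designed

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertising firm that is split off from a marketplace earns no commissions, and better targeting weakens competition in its auctions. In a two-seller Hotelling model with a one-parameter family of signals, Zhang, Kwark, Raghunathan and Wang (2025) conclude that such a firm does not target at all. We keep their market, allow any signal common to the two sellers, and let sellers deviate in prices and bids at once. We characterize the prices and targeting precisions of all symmetric pure equilibria. When the top position's click-through rate is at most 4/5 and the signal's designer selects the equilibrium, we solve the independent firm's problem in closed form. It always targets, and it does so to push product prices down. We compare it with an integrated platform that selects among symmetric equilibria. Measured on the consumers who would buy only one of the products, the independent firm targets more precisely if and only if the commission rate is below an explicit threshold. If it resolves its indifference among signals in favor of consumers, separation strictly raises consumer surplus and social welfare for all commission rates up to an explicit bound. This bound tends to one half as click-through rates vanish, and in that limit one half cannot be improved.

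## 1. Introduction

A retail platform that auctions sponsored listings decides what its sellers learn about each shopper before they bid. Proposals to move the advertising business into a separate company would hand this decision to a firm whose only income is auction revenue. The case for or against separation therefore depends on how such a firm would use consumer data.

Zhang, Kwark, Raghunathan and Wang (2025), hereafter ZKRW, study this in a market where two sellers set prices and bid for the better of two ad positions. Their signal reveals a consumer's location with probability $\beta$ and is noise otherwise. A higher $\beta$ raises product prices and lowers advertising revenue. The independent firm therefore chooses $\beta=0$, and separation can only reduce targeting.

With one parameter, the designer chooses how often the ranking is wrong, but not for whom it is wrong. These choices have different effects. A seller's bid depends on how many likely buyers an audience contains. His price also depends on how many of them are close to not buying. We ask what happens to the comparison when the designer controls both, and obtain three results.

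First, we determine every pair of price and targeting precision that arises in a symmetric pure equilibrium under some signal (Proposition 1). A two-valued signal suffices for each pair. Zero precision never arises, because a seller would gain by changing his price and his bids together.

Second, we solve the independent firm's problem over all signals and all equilibria, when the top click-through rate $\alpha$ is at most $4/5$ (Proposition 2). A seller's value for the top position is proportional to his *monopoly* revenue from the audience, and in this market sellers price above the monopoly level. The firm therefore wants lower prices. It obtains them by targeting, at the cost of leaving sellers a rent. An integrated platform wants higher prices, and at low commission rates those prices need a smaller rent. Below an explicit threshold, separation thus raises precision (Proposition 3).

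Third, we sign the welfare effect, again for $\alpha\le 4/5$ and with the platform selecting among symmetric equilibria (Proposition 4). If the advertising firm uses the best of its optimal signals for consumers, separation strictly raises consumer surplus and welfare over an explicit range of commission rates. For $\alpha\le 0.1$ the range includes every rate up to 44%. For small click-through rates and commissions just above 50%, separation can lower both.

## 2. Literature Review

With two bidders and fixed values, disclosure reduces second-price revenue (Board 2009). Levin and Milgrom (2010) discuss the resulting case for pooling ad impressions, and Bergemann et al. (2022) derive optimal disclosure for independent bidders. Disclosure can pay with two bidders when the auction ranks them by correlated click-through scores (Bergemann et al. 2021), or when bidders can verify their values at a cost (Tian 2026). Neither channel is present here. At fixed product prices, no disclosure would be optimal in our model. Targeting pays because it changes those prices.

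Several papers link advertising to the product market. De Cornière and de Nijs (2016) find that disclosure to advertisers raises prices. Bergemann, Bonatti and Wu (2023) compare the price effects of data-augmented auctions and managed campaigns. Ke, Lin and Lu (2023) study a platform that designs information to balance match quality against competition for prominence. ZKRW is the closest paper, and we use its market and its comparison of ownership structures. To our knowledge, the set of prices that a signal can implement in this auction has not been characterized.

Two ideas that we use are known. Hagiu and Jullien (2011) show that an intermediary can lower prices by diverting consumers from their preferred stores. Designs that leave a seller indifferent over an interval of prices appear in Roesler and Szentes (2017), Armstrong and Zhou (2022), and Lee and Li (2026). The last of these also reverses the ranking for an intermediate band of consumers. Our designer cannot assign positions. It must induce the ranking through an auction in which a deviating seller can drop his own audience or buy his rival's. These deviations create the rents behind our results.

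## 3. Model Setup

Sellers $A$ and $B$ are located at $0$ and $1$ and have zero costs. A unit mass of consumers is uniform on $[0,1]$. We measure money in units of the misfit cost, so a consumer at $z$ values the products at $v-z$ and $v-(1-z)$. She clicks the more-prominent (top) position with probability $\alpha$ and, independently, the other with probability $\delta$, where $0<\delta<\alpha\le1$. She buys the best product she clicked if it leaves her a nonnegative surplus. Sellers pay a commission rate $r\in(0,1)$. Throughout we maintain the valuation range of ZKRW,

$$\frac12+\frac{\alpha}{(2-\alpha)\delta}<v<2, \tag{1}$$

which implies $v>1$.

The designer is the platform in the Integrated Setup (subscript $\Gamma$) and the advertising firm in the Independent Setup (subscript $\Delta$). It commits, at no cost, to a *policy*: an arbitrary distribution of a signal $s$ for each location $z$. Each seller then chooses one price in $[0,v]$ and a bid for each value of $s$. The sellers move simultaneously. The higher bidder takes the top position and pays the lower bid per click. The other position is free, and ties may be broken in any way.

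Sellers bid their values, which is weakly dominant given their own price. The designer selects the equilibrium along with the policy. We call an equilibrium *symmetric* if both sellers charge the same deterministic price. The advertising firm may select any equilibrium, pure or mixed. The integrated platform selects among symmetric equilibria, the class that ZKRW consider. Proposition 3 shows that this restriction is immaterial at low commission rates.

We write

$$k=\alpha-\delta,\qquad m=(1-\alpha)\delta,\qquad \gamma=\alpha\delta,\qquad c=m+\frac\gamma2,\qquad h=2m+\frac\gamma2 .$$

## 4. Equilibria and Optimal Signals in the Two Setups

### 4.1. Demand and the Value of Prominence

A seller who charges $q$ against a rival price $p$ and is never on top has sales revenue

$$G(q,p)=mq\min\{1,v-q\}+\gamma q\max\Big\{0,\min\Big\{1,\,v-q,\,\frac{1+p-q}2\Big\}\Big\}.$$

The top position raises by $k$ the probability that he is the only seller clicked. Given $s$, it adds $kV_i$ to the revenue of seller $i$, where

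$$V_A=p_A\Pr(z\le v-p_A\mid s),\qquad V_B=p_B\Pr(1-z\le v-p_B\mid s).$$

The dominant per-click bid is therefore $(1-r)kV_i/\alpha$. (ZKRW omit the factor $1/\alpha$, which converts a value per visitor into a value per click.) Seller $i$ earns $(1-r)U_i$ and advertising fees total $(1-r)F$, where

$$U_i=G(p_i,p_j)+k\,\mathbb E(V_i-V_j)^+,\qquad F=k\,\mathbb E\min\{V_A,V_B\}. \tag{2}$$

An *equilibrium* is a Nash equilibrium of the pricing game with payoffs $U_i$. Since (2) already optimizes over bids, it accounts for joint deviations in prices and bids. The advertising firm maximizes $F$. Total sales revenue is $S=U_A+U_B+F$, so the integrated platform maximizes

$$rS+(1-r)F=F+r(U_A+U_B). \tag{3}$$

**Lemma 1.** *Under any policy, all equilibrium prices lie in $I=[v-1,\,v-\frac12]$. Against a rival price in $I$, any price outside $I$ is strictly worse than the nearest endpoint of $I$.*

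The appendix contains all proofs. Let

$$R(p)=p(v-p),\qquad g(p)=m(v-2p)+\frac\gamma2(1-p).$$

For $p,q\in I$,

$$G(q,p)=mR(q)+\frac\gamma2q(1+p-q)=G(p,p)+g(p)(q-p)-c(q-p)^2. \tag{4}$$

For a common price $p$, put $y=v-p$, $e=1-y$ and $\sigma=2p-v$. A mass $2e$ of consumers would buy only one of the two products. We call them *exclusive*. A symmetric equilibrium has **precision** $\beta$ if a fraction $(1+\beta)/2$ of the exclusive consumers see that product on top. For the signals and ranking in ZKRW, this is their parameter $\beta$. We call $(p,\beta)$ the *outcome*.

At equal prices only exclusive consumers contribute to $V_A-V_B$, and $\mathbb EV_A=\mathbb EV_B=R(p)$. Each seller's auction *rent* is therefore

$$u=k\,\mathbb E(V_i-V_j)^+=\tfrac k2\,\mathbb E|V_A-V_B|=kpe\beta .$$

It follows that $\beta\in[0,1]$, that $F=kR(p)-u$, and that (3) equals

$$\Pi_r(p,u)=r\gamma p+(2rm+k)R(p)+(2r-1)u. \tag{5}$$

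The advertising firm's objective is $\Pi_0$.

### 4.2. Implementable Prices and Precisions

With $g=g(p)$, define

$$\underline u(p)=\max\Big\{\frac{g^2}{4c},\ \frac{(g-k\sigma)^2}{4(c+k)}\Big\},\qquad \xi=\frac{g+k(y+e\beta)/2}{kp}.$$

**Proposition 1.** *A pair $(p,\beta)$ is the outcome of a symmetric equilibrium under some policy if and only if $v-1<p<v-\frac12$, $0\le\beta\le1$, and*

$$kpe\beta\ge\underline u(p), \tag{C1}$$

$$0\le\xi\le1, \tag{C2}$$

$$\Big(k\sigma+\frac k2-g\Big)d-(c+k)d^2\le \frac{kpe(1+\beta)}2\quad\text{for all } d\in[0,e]. \tag{C3}$$

*Each such outcome is implemented by the following **band policy**, whose signal names one seller. For a consumer at distance $z>\frac12$ from her less-preferred product, the signal names that product's seller with probability*

$$x(z)=\min\Big\{1,\ \frac1k\Big(\frac{(c+k\xi)p^2}{(v-z)^2}-c\Big)^{+}\Big\}\ \text{ if } z\le\bar z,\qquad x(z)=0\ \text{ if } z>\bar z,$$

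*where $\bar z\ge y$ is the smallest cutoff with $\int_y^{\bar z}x=e(1-\beta)/2$. The named seller wins the auction. Among all policies that implement $(p,\beta)$, the band policy maximizes consumer surplus and social welfare.*

Condition (C1) deters two simple deviations. A seller can lose every auction and set the best price for the lower position, or he can win every auction and set the best price for the top. The number $\xi$ is the share of his marginal consumers that he must win for $p$ to satisfy his first-order condition, so (C2) says that this share is a probability. Condition (C3) deters deep price cuts.

No price is best for both positions, since $g$ and $\sigma$ never vanish together. Hence $\underline u(p)>0$.

**Corollary 1.** *Every symmetric equilibrium has strictly positive precision.*

The price in Lemma 1 of ZKRW solves $\xi=(1-\beta)/2$. Their derivation holds the auction winners fixed as a price changes. Once a deviating seller can also change which auctions he wins, their zero-precision outcome is not an equilibrium.

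### 4.3. Targeting Decisions

The rent floor in (C1) also limits what asymmetric and mixed equilibria can achieve.

**Lemma 2.** *Let $0\le r<\frac12$. Take any policy and any equilibrium, and let $p$ be the average of the two expected prices. Then (3) is at most $\Pi_r(p,\underline u(p))$. Equality holds only if the equilibrium is symmetric with rent $\underline u(p)$.*

Let

$$\mu=\frac{\gamma}{2h}=\frac{\alpha}{4-3\alpha},\qquad \lambda=1+\mu,\qquad \kappa=\frac kh,\qquad \varepsilon=2-v .$$

**Proposition 2.** *Let $\alpha\le\frac45$ and $\sigma_\Delta=\mu\varepsilon/(1+2\lambda\kappa)$. Over all policies and all equilibria, the advertising firm's maximal revenue is $(1-r)k(v^2-\mu\varepsilon\sigma_\Delta)/4$. It is attained exactly by the symmetric equilibria with outcome*

$$p_\Delta=\frac{v+\sigma_\Delta}2,\qquad \beta_\Delta=\frac{2\lambda\kappa\,\sigma_\Delta^2}{(v+\sigma_\Delta)(\varepsilon+\sigma_\Delta)}>0 .$$

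*In particular, an uninformative signal is strictly suboptimal.*

The revenue $kR(p)-u$ rewards prices near the monopoly price $v/2$. Sellers want to charge more, because with $v<2$ the consumers who compare both products have the less elastic demand. This is price-increasing competition in the sense of Chen and Riordan (2008). The advertising firm responds by giving each seller more than half of his marginal consumers, which makes a price increase costly to him.

The resulting price is below every price in ZKRW, the lowest of which has $\sigma=\mu\varepsilon/(1+\kappa)$. Some restriction on the parameters is needed for the formula: with $\alpha=1$ and $v<5/3$, it violates (C2) when $\delta$ is close to $1$.

To state the platform's choice, let $\bar p$ be the larger root of the quadratic equation in $p$

$$(g-k\sigma)^2=4k(c+k)\beta_\Delta\,pe. \tag{6}$$

With $\bar\sigma=2\bar p-v$, put

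$$L=\frac{(h+2k)(k\bar\sigma-g(\bar p))}{2(c+k)},\qquad r^*=\frac{k\bar\sigma+L}{\gamma-2m\bar\sigma+2L}.$$

**Proposition 3.** *Let $\alpha\le\frac45$. Then $0<r^*<\frac12$. For every $r\in(0,1)$ the integrated platform has an optimal symmetric outcome, and every such outcome $(p_\Gamma,\beta_\Gamma)$ satisfies:*

*(i) $p_\Gamma>p_\Delta$;*

*(ii) $\beta_\Gamma<\beta_\Delta$ if $r<r^*$, $\beta_\Gamma=\beta_\Delta$ if $r=r^*$, and $\beta_\Gamma>\beta_\Delta$ if $r>r^*$.*

*For $r\le r^*$ the optimal outcome is unique, and it remains so when asymmetric and mixed equilibria are allowed.*

Part (ii) reverses Corollary 1 of ZKRW at low commission rates. At a fixed price, a unit of rent adds $r$ to commissions and takes $1-r$ from fees. For $r<\frac12$, both designers thus use the least precision that supports their chosen price. The advertising firm pushes the price below what sellers would choose in either position, which takes a relatively large rent. A platform with a small commission pushes less hard. A platform with a larger commission pushes the price upward, and the required precision rises again.

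## 5. Welfare Effects of Separation

Profits depend only on the outcome $(p,\beta)$. Consumer surplus also depends on which consumers see the wrong product first. We assume that the advertising firm uses the band policy. By Proposition 1, this costs no firm anything and is best for consumers. Let

$$\hat r=\frac{4v(1-\alpha)}{9\alpha+8v(1-\alpha)} .$$

**Proposition 4.** *Let $\alpha\le\frac45$. Suppose that the advertising firm uses its optimal band policy and that the integrated platform selects an optimal symmetric equilibrium.*

*(i) For every $r\in(0,1)$, separation strictly lowers sellers' profits.*

*(ii) If $r\le\max\{r^*,\hat r\}$, separation strictly raises consumer surplus and social welfare, whichever optimal policy the platform uses.*

*(iii) Fix $a=\alpha/\delta>1$ and $v\in(\frac{1+a}2,2)$. There is $\eta>0$ such that, if $\alpha<\eta$, $\frac12<r<\frac12+\eta$, and the platform also uses a band policy, separation strictly lowers consumer surplus and social welfare.*

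Part (i) agrees with Proposition 1 of ZKRW. The other parts differ from it. In their analysis, separation has no effect at low commission rates and never harms consumers.

Part (ii) includes commission rates at which the platform targets more precisely than the advertising firm, whenever $r^*<\hat r$. The platform pays for that precision only to raise prices, and the loss from higher prices exceeds the gain from better matches. Above one half, it values precision at a fixed price. In the setting of part (iii) it ranks all exclusive consumers correctly while barely raising the price. Since $\hat r\to\frac12$ as $\alpha\to0$, the range in part (ii) is asymptotically sharp.

**Example.** Let $\alpha=0.6$, $\delta=0.4$ and $v=1.6$. Then $r^*\approx0.15$ and $\hat r\approx0.24$. The advertising firm induces $p_\Delta\approx0.825$, against $0.8375$ in ZKRW. Its precision is small, $\beta_\Delta\approx0.004$, but its signal is far from uninformative. It misranks only consumers at distances between about $0.63$ and $0.91$ from their less-preferred product, and about 70% of all consumers see their preferred product on top.

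The small value of $\beta_\Delta$ is general: it is always below $1/24$ when $\alpha\le\frac45$. Precision measures the part of the signal that moves bids and sales volume. Proposition 3 compares that part and makes no claim about informativeness in the Blackwell order.

## 6. Conclusion

A firm that lives on auction revenue has a stake in the prices its bidders charge, and targeting lets it influence them. In the market of ZKRW with $\alpha\le\frac45$, this leads an independent advertising firm to target, to lower prices, and at low commission rates to target more precisely than an integrated platform. The prediction that separation reduces targeting therefore depends on which signals the designer may use and which deviations sellers may make.

We have not solved the designers' problems for $\alpha>\frac45$, nor signed the welfare effect outside the ranges in Proposition 4. The results also rely on the designer's selection of the equilibrium and, for welfare, on the choice of the band policy. Seller-specific signals and reserve prices would enlarge the designer's options and remain to be studied.

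## Appendix

The definitions give $\gamma=2\mu h$, $2m=(1-\mu)h$, $2c=\lambda h$, and

$$g=\frac h2(\mu\varepsilon-\sigma),\qquad p=y+\sigma,\qquad e=\frac{\varepsilon+\sigma}2 .$$

The left inequality in (1) is equivalent to each of

$$2c(v-1)>k+\frac\gamma2,\qquad \kappa+\lambda\varepsilon<1,\qquad g\big(v-\tfrac12\big)<-\frac k2. \tag{7}$$

### Proof of Lemma 1

Let $A$ charge $q$ and $B$ charge $p$. The auction term in (2) is

$$k\max_T\big\{q\Pr(s\in T,\ z\le v-q)-\mathbb E[V_B\mathbf 1_T]\big\}, \tag{8}$$

where $T$ ranges over sets of signals. For each $T$, the expression in braces is nondecreasing for $q\le v-1$ and has slope at most $\frac12$ for $q\ge v-\frac12$. The maximum inherits both properties.

For $q<\min\{v-1,(1+p)/2\}$, $G$ is strictly increasing in $q$, and hence so is $U_A$. Suppose that the lowest price $p_0$ in either seller's support is below $v-1$. Then $p_0<1$, so $q_0=\min\{v-1,(1+p_0)/2\}>p_0$. Every price in $[p_0,q_0)$ is strictly worse than $q_0$, a contradiction. Moreover, if $p\ge v-1$ then $(1+p)/2>v-1$, so every $q<v-1$ is strictly worse than $v-1$.

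Now let $p\ge v-1$ and $q>v-\frac12$. Where $v-q\le(1+p-q)/2$, the slope of $G$ is $\delta(v-2q)<-c(v-1)<-k/2$. Elsewhere $p<q$, and the slope is at most $g(q)<-k/2$. So $U_A$ is strictly decreasing on $[v-\frac12,v]$. ∎

### Proof of Proposition 1

*Necessity.* Take a symmetric equilibrium with price $p\in I$. Let $x(z)$ be the probability that a seller is on top for a consumer at distance $z$ from him, averaged over the two sellers. Then $x(z)+x(1-z)=1$. The function $X(w)=\int_0^wx$ has slopes in $[0,1]$ and satisfies

$$X(w)-X(1-w)=w-\tfrac12,\qquad X(1)=\tfrac12,\qquad X(y)=\frac{y+e\beta}2. \tag{9}$$

Consider a deviation to $q\in I$, and write $w=v-q$. The deviator can win no auctions, the same auctions as in equilibrium, exactly the other auctions, or all auctions. Averaged over the two sellers, these four choices pay

$$\begin{aligned}
f_0(q)&=G(q,p),\\
f_1(q)&=G(q,p)+k\big[qX(w)-p(y-X(y))\big],\\
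f_2(q)&=G(q,p)+k\big[q(w-X(w))-pX(y)\big],\\
f_3(q)&=G(q,p)+k\big[R(q)-R(p)\big].
\end{aligned}$$

Each must be at most $U=G(p,p)+u=f_1(p)$. Note that

$$f_1+f_2=f_0+f_3. \tag{10}$$

By (4), $f_0$ and $f_3$ are quadratics equal to $G(p,p)$ at $p$. Their slopes there are $g$ and $g-k\sigma$, and their leading coefficients are $-c$ and $-(c+k)$. Both increase at $q=v-1$ and decrease at $q=v-\frac12$, so their peaks lie in $I$. Hence

$$\max_{q\in I}\max\{f_0(q),f_3(q)\}=G(p,p)+\underline u(p). \tag{11}$$

This gives (C1). It also excludes $p=v-1$, where $u=0$.

The condition $f_1\le U$ says that $X\le\bar X$ on $[\frac12,1]$, where

$$\bar X(w)=\frac{G(p,p)-G(q,p)+\frac12(kR(p)+u)}{kq}=\frac1k\Big[cq-g-2cp+\frac{(c+k\xi)p^2}q\Big]. \tag{12}$$

We have $\bar X(y)=X(y)$ and

$$\bar X'(w)=\frac1k\Big[\frac{(c+k\xi)p^2}{q^2}-c\Big],\qquad \bar X'(y)=\xi .$$

Comparing slopes to the right of $y$ gives $\xi\ge0$. By (7), this excludes $p=v-\frac12$. Comparing slopes to the left of $y$ then gives $\xi\le1$, so (C2) holds. Finally, (9) implies $\bar X(w)\ge X(w)\ge w-\frac12$ on $[y,1]$. With $w=y+d$, the inequality $\bar X(w)\ge w-\frac12$ is (C3).

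*Sufficiency.* Assume (C1)–(C3), and define $\bar X$ by (12) with $u=kpe\beta$. It is convex. Let $J=[w_0,w_1]$ be the part of $[\frac12,1]$ on which $0\le\bar X'\le1$. By (C2), $y\in J$.

Let $\hat X$ equal $\bar X$ on $J$, with slope $0$ to the left of $J$ and slope $1$ to the right. Equivalently,

$$\hat X(w)=\min_{w'\in[1/2,1]}\big\{\bar X(w')+(w-w')^+\big\}, \tag{13}$$

and the minimum is attained at the point of $J$ nearest to $w$. We have $\hat X(y)\le\frac12$, and (C3) gives $\hat X(1)=\bar X(w_1)+1-w_1\ge\frac12$. So the cutoff $\bar z$ exists. The band policy has cumulative function $X^*=\min\{\hat X,\frac12\}$ on $[\frac12,1]$, extended to $[0,\frac12]$ by (9).

By (C1), $2X^*(y)-y=e\beta>0$. At equal prices $p$ the named seller therefore bids strictly more than his rival, and the precision is $\beta$. There are only two signals, so by (8) a deviator earns $\max_jf_j(q)$ with $X=X^*$. By Lemma 1 it suffices to consider $q\in I$.

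Condition (C1) gives $f_0,f_3\le U$, and $X^*\le\bar X$ gives $f_1\le U$. For $f_2$ there are four cases.

1. If $w\in J$ and $w\le\bar z$, then $f_1=U$, and (10) gives $f_2\le U$.
2. If $w<w_0$, then $X^*$ is constant, so $f_2-f_3=f_0-f_1$ is nonincreasing in $q$. At $w_0$ it equals $f_0-U\le0$. Hence $f_2\le f_3\le U$.
3. If $w_1<w\le\bar z$, then $w-X^*(w)$ is a nonnegative constant, so $f_2-f_0$ is nondecreasing in $q$. At $w_1$ it equals $f_3-U\le0$. Hence $f_2\le f_0\le U$.
4. If $w>\bar z$, then $w-X^*(w)=w-\frac12\le\bar X(w)$ by (C3). Hence $f_2\le G(p,p)\le U$.

*Consumer optimality.* Any policy that implements $(p,\beta)$ has $X\le\bar X$, $X\le\frac12$, and slopes in $[0,1]$. By (13) and (9), $X\le X^*$ on $[0,1]$. Consumer surplus is $my^2+\gamma(y-\frac14)+2k\int_0^yx(z)(y-z)\,dz$, and sales revenue is $2mR(p)+\gamma p+kR(p)+u$. Integrating by parts gives consumer surplus and welfare:

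$$CS=my^2+\gamma\big(y-\tfrac14\big)+2k\int_0^yX, \tag{14}$$

$$W=m(v^2-p^2)+\gamma\big(v-\tfrac14\big)+kR(p)+u+2k\int_0^yX. \tag{15}$$

Both are maximized by $X^*$. ∎

### Proof of Lemma 2

Take expectations over prices as well as signals. Let $u$ be the average of the two rents, and let $\bar R$ be the average of $\mathbb ER(p_A)$ and $\mathbb ER(p_B)$. By strict concavity, $\bar R\le R(p)$, with equality only if both sellers charge $p$ surely. By (2) and (4),

$$F=k\bar R-u,\qquad \frac{U_A+U_B}2=m\bar R+\frac{\gamma p}2-\frac\gamma4\mathbb E(p_A-p_B)^2+u\le G(p,p)+u .$$

So (3) is at most $\Pi_r(p,u)$, with equality only in a symmetric equilibrium.

Each seller can deviate to any $q\in I$ and either lose or win all auctions. Since $G$ is affine in the rival's price, averaging over the sellers gives

$$\frac{U_A+U_B}2\ge\max\big\{G(q,p),\ G(q,p)+kR(q)-k\bar R\big\}\ge\max\{f_0(q),f_3(q)\}.$$

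By (11), $u\ge\underline u(p)$. The claim follows because $\Pi_r$ is strictly decreasing in $u$. ∎

### Bounds for $\alpha\le 4/5$

From now on $\mu\le\frac12$. By (7), $\kappa<1$ and $\mu\varepsilon<\mu/\lambda\le\frac13$. Also $k<h<2c$ and $h\le4m$.

Let $\underline\beta(p)=\underline u(p)/(kpe)$, and let $p^+$ be the price with $\sigma=\mu\varepsilon(1+2\kappa\mu)$. At $p^+$ we have $\sigma<\varepsilon$ and $g=-k\mu^2\varepsilon>-k/2$. Therefore

$$\tfrac12<\tfrac v2<p_\Delta<p^+<\min\{1,v-\tfrac12\}.$$

At $p_\Delta$ we have $g=\lambda k\sigma_\Delta$, so $0<g-k\sigma<g$. The first term of $\underline u$ is thus strictly the larger there, and

$$\underline u(p_\Delta)=\tfrac12k\lambda\kappa\sigma_\Delta^2,\qquad \underline u'(p_\Delta)=-k\sigma_\Delta,\qquad \underline\beta(p_\Delta)=\beta_\Delta. \tag{16}$$

**Lemma A.** *Let $\alpha\le\frac45$.*

*(a) $\beta_\Delta<\frac1{24}$, and $\frac12<\xi<1$ at $(p_\Delta,\beta_\Delta)$. Each of the inequalities $\xi<1$ and $\xi\le1$ is preserved when $p$ rises or $\beta$ falls.*

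*(b) For $p\in[p_\Delta,p^+]$ and $\beta\in[0,1]$, we have $\xi>0$, (C3) holds, and $2(m+k)\sigma<\gamma$.*

*(c) $\bar p\in(p_\Delta,p^+)$. In the interior of $I$, $\underline\beta$ is below $\beta_\Delta$ on $(p_\Delta,\bar p)$, equal to it at the two endpoints, and above it elsewhere. Also $\underline u'(\bar p)=L>0$.*

*Proof.* (a) Since $(1+2\lambda\kappa)^2\ge8\lambda\kappa$, we have $\lambda\kappa\sigma_\Delta^2\le\mu^2\varepsilon^2/8$. So $\beta_\Delta<\mu^2\varepsilon/4<1/24$.

At $(p_\Delta,\beta_\Delta)$,

$$p\xi=\lambda\sigma+\frac{y+e\beta}2>\frac p2,\qquad 2p(\xi-1)=2\mu\sigma+e\beta-y<\tfrac13+\tfrac1{48}-\tfrac12<0 .$$

In general, $kp(\xi-1)=g+k(y+e\beta)/2-kp$ decreases in $p$ and increases in $\beta$.

(b) Put $\nu=-g/k$, so that $\nu\le\mu^2\varepsilon\le\lambda\varepsilon/6$. If $\nu>0$, then $\sigma>\mu\varepsilon$ and $e>\lambda\varepsilon/2$. So $\nu<e/3$ in all cases, and $p\xi\ge y/2-\nu>0$.

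In (C3), set $d=\tau e$ with $\tau\in[0,1]$ and divide by $ke$. Since $\sigma+\frac12=p-\frac12+e$ and $c/k>\frac12$, it suffices to show

$$\tau\big(p-\tfrac12\big)+e\tau\big(\tfrac43-\tfrac32\tau\big)\le\frac p2 .$$

Both sides are affine in $(p,e)\in[\frac12,1]\times[0,\frac12]$. At the corners $(\frac12,0)$, $(\frac12,\frac12)$, $(1,0)$ and $(1,\frac12)$, the left side is at most $0$, $\frac4{27}$, $\frac12$ and $\frac{49}{108}$ respectively. So the inequality holds.

Finally, by (7),

$$\frac{2(m+k)\sigma}\gamma\le\frac{(1-\mu+2\kappa)\,\varepsilon\,(1+2\kappa\mu)}2<\frac{(1+2\kappa)(1-\kappa)}2\cdot\frac{1+2\mu}{1+\mu}\le\frac9{16}\cdot\frac43<1 .$$

(c) The function $\psi(p)=\sqrt{\underline u(p)}-\sqrt{k\beta_\Delta pe}$ has the sign of $\underline\beta-\beta_\Delta$. It is strictly convex, because $\sqrt{\underline u}$ is a maximum of absolute values of affine functions and $\sqrt{pe}$ is strictly concave. By (16), $\psi(p_\Delta)=0$ and $\psi'(p_\Delta)<0$.

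Let $e^+$ and $e_\Delta$ be the values of $e$ at $p^+$ and $p_\Delta$. Using the second term of $\underline u$ at $p^+$,

$$\frac{\underline u(p^+)}{\underline u(p_\Delta)}\ge\frac{(\lambda+2\kappa\mu)^2(1+2\lambda\kappa)^2}{\lambda(\lambda+2\kappa)}>\frac{(\lambda+2\kappa\mu^2)^2(1+2\lambda\kappa)^2}{\lambda^2(1+2\kappa)^2}=\Big(\frac{e^+}{e_\Delta}\Big)^2\ge\frac{p^+e^+}{p_\Delta e_\Delta}.$$

So $\psi(p^+)>0$. Hence $\psi$ has exactly one further zero $p'$, it lies in $(p_\Delta,p^+)$, and $\psi$ has the stated sign pattern with $p'$ in place of $\bar p$.

At $p'$ the second term of $\underline u$ is strictly the larger. If $g(p')>0$, the first term is below $\underline u(p_\Delta)$, which is below $\underline u(p')$. If $g(p')\le0$, then $0\le\nu\le\sigma/2$, so $(\sigma+\nu)^2>3\nu^2$, while $c+k<3c$.

Thus $p'$ solves (6). The left side of (6) minus the right side has a positive leading coefficient and is negative at $p_\Delta$. So $p'$ is the larger root, $p'=\bar p$, and $\underline u'(\bar p)=L$. This derivative is positive because $\underline u$ is convex and $\underline u(\bar p)>\underline u(p_\Delta)$. ∎

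Write $\Phi_r(p)=\Pi_r(p,\underline u(p))$, which is strictly concave for $r\le\frac12$. By Proposition 1, Lemma A and continuity,

$$(p,\underline\beta(p))\ \text{ is implementable for } p\in[p_\Delta,\bar p] \text{ and for } p \text{ slightly above } \bar p. \tag{17}$$

### Proof of Proposition 2

Since $R'(p)=-\sigma$, (16) gives $\Phi_0'(p_\Delta)=0$. So $p_\Delta$ is the unique maximizer of $\Phi_0$. Lemma 2 and (17) show that the optimal equilibria are exactly the symmetric ones with outcome $(p_\Delta,\beta_\Delta)$. At that outcome,

$$F=\frac k4(v^2-\sigma_\Delta^2)-\frac k2\lambda\kappa\sigma_\Delta^2=\frac k4(v^2-\mu\varepsilon\sigma_\Delta).$$

An uninformative signal gives zero rent at equal prices, so it cannot produce this outcome. ∎

### Proof of Proposition 3

By (5), (16) and Lemma A,

$$\Phi_r'(p_\Delta)=r\big(\gamma-2(m+k)\sigma_\Delta\big)>0,\qquad \Phi_r'(\bar p)=(r-r^*)(\gamma-2m\bar\sigma+2L).$$

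The inequalities $L>0$ and $\gamma-2m\bar\sigma>2k\bar\sigma>0$ give $0<r^*<\frac12$.

*Case $r\le r^*$.* The unique maximizer of $\Phi_r$ lies in $(p_\Delta,\bar p)$ if $r<r^*$, and equals $\bar p$ if $r=r^*$. By Lemma 2 and (17), it gives the unique optimal outcome over all equilibria. Lemma A(c) gives the comparison of precisions.

*Case $r>r^*$.* Conditions (C1)–(C3) are closed on $I\times[0,1]$ and cannot all hold at an endpoint of $I$. The implementable set is therefore compact, and an optimum exists. By (17) and $\Phi_r'(\bar p)>0$, the optimal value exceeds $\Phi_r(\bar p)$. In particular, $(\bar p,\beta_\Delta)$ is not optimal.

We claim that $p_\Gamma\ge\bar p$. Take an implementable $(p,\beta)$ with $p<\bar p$.

- If $r\le\frac12$, its value is at most $\Phi_r(p)<\Phi_r(\bar p)$.
- If $r>\frac12$, then $(\bar p,\max\{\beta,\beta_\Delta\})$ is implementable by Lemma A and has a larger rent. The other terms of (5) have derivative $r\gamma-(2rm+k)\sigma$. This decreases in $p$, and at $\bar p$ it is at least $r(\gamma-2(m+k)\bar\sigma)>0$. So the new outcome is strictly better.

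This proves the claim. Hence $\beta_\Gamma\ge\underline\beta(p_\Gamma)\ge\beta_\Delta$. Equality would force the outcome $(\bar p,\beta_\Delta)$, which is not optimal. ∎

### Proof of Proposition 4

(i) Propositions 2 and 3 give $F_\Gamma<F_\Delta$. The platform could have chosen the advertising firm's outcome, so (3) is at least as large under integration. Hence both $U_A+U_B$ and $S$ are strictly larger under integration.

(ii) Let $p,y,e,\sigma,\xi$ and $J$ refer to the advertising firm's band policy. Put $\omega=p_\Gamma-p>0$ and $N=(u_\Gamma-u_\Delta)^+$. We first prove

$$W_\Gamma-W_\Delta<-mv\omega+\tfrac94N. \tag{18}$$

Take $w\in[\frac12,1]$, and let $w'$ be the nearest point of $J$. Either $X_\Delta(w)=\frac12\ge X_\Gamma(w)$, or

$$X_\Delta(w)=\bar X_\Delta(w')+(w-w')^+\quad\text{and}\quad X_\Gamma(w)\le\bar X_\Gamma(w')+(w-w')^+ .$$

With (9), this shows that on all of $[0,1]$,

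$$X_\Gamma-X_\Delta\le M:=\max_J\,(\bar X_\Gamma-\bar X_\Delta)^+ .$$

In (12), the expression $G(p,p)-G(q,p)+kR(p)/2$ is concave in the equilibrium price. Its derivative at $p_\Delta$ is $(\lambda-\frac12)k\sigma+\gamma(p-q)/2$. Since $\lambda\le\frac32$,

$$k\big(\bar X_\Gamma(w)-\bar X_\Delta(w)\big)\le\frac{\omega\big(k\sigma+\gamma(p-q)/2\big)+N/2}q .$$

On $J$ we have $\bar X_\Delta'\le1$. Together with $\xi>\frac12$, this gives $p/q\le\theta$, where $\theta^2=1+k/(2c+k)$. Since $k<2c$, we have $\theta<\frac54$. Also $\gamma(\theta-1)\le\gamma k/(4c)=k\mu/\lambda\le k/3$. Using $y<p$ and $\sigma y\le p^2/4$,

$$2kyM\le\frac{2\theta\sigma y}p\,k\omega+\gamma(\theta-1)y\omega+\frac{\theta y}pN\le\Big(\frac58+\frac13\Big)kp\omega+\frac54N<kp\omega+\frac54N .$$

Now use (15). We have $p_\Gamma^2-p^2>v\omega$ and $R(p_\Gamma)-R(p)=(y_\Gamma-p)\omega$. Also $X_\Gamma\ge y_\Gamma/2$ on $[y_\Gamma,y]$, an interval of length $\omega$. Thus

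$$W_\Gamma-W_\Delta\le-mv\omega+k(y_\Gamma-p)\omega+N+2kyM-ky_\Gamma\omega,$$

which yields (18).

If $r\le r^*$, then $\beta_\Gamma\le\beta_\Delta$ and $p_\Gamma<1$. So

$$N\le k\beta_\Delta(p_\Gamma+e)\omega<\frac{k\omega}{16}<\frac{m\omega}4 .$$

If $r\le\hat r$, then $r<\frac12$. The platform's optimality, (5) and $R(p_\Gamma)<R(p)$ give $(1-2r)N\le r\gamma\omega$. The condition $r\le\hat r$ is equivalent to $\frac94r\gamma\le(1-2r)mv$.

In both cases $\frac94N\le mv\omega$, so $W_\Gamma<W_\Delta$. Since $S_\Gamma>S_\Delta$ and $CS=W-S$, we also have $CS_\Gamma<CS_\Delta$.

(iii) Take any sequence with $\alpha\to0$, $r\to\frac12$ and $r>\frac12$. Condition (1) holds eventually. Divide $k$, $m$, $\gamma$ and all payoffs by $\delta$, which changes no incentives. Then $k=a-1$, $m\to1$ and $\gamma\to0$. Proposition 2 gives $(p_\Delta,\beta_\Delta)\to(v/2,0)$.

At the limit parameters, the outcome $(v/2,1)$ satisfies (C1)–(C3) strictly. Indeed $g=\sigma=0$, $\xi=1/v$, and the left side of (C3) is at most $ke/2<kpe$. So $(p,1)$ is eventually implementable for all $p$ in a fixed neighborhood of $v/2$.

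The objective (5) converges uniformly to $aR(p)$, so $p_\Gamma\to v/2$. It is strictly increasing in $u$ along the sequence, so eventually $\beta_\Gamma=1$.

By (12) and (13), $X^*$ depends continuously on the parameters and the outcome. The two limit outcomes have the same price, and $\bar X_\Gamma-\bar X_\Delta=pe/(2q)>0$. Hence in the limit $X^*_\Gamma\ge X^*_\Delta$ everywhere, with $X_\Gamma^*(y)=\frac12>\frac y2=X_\Delta^*(y)$. By (14) and (15), consumer surplus and welfare have strictly larger limits under integration. Since the sequence was arbitrary, the required $\eta$ exists. ∎
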